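# The Communication Cost of Fully Distributed Linear State Estimation for Coupled Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many signals neighboring agents must exchange in order to estimate their own states when each designs a linear time-invariant observer from its own part of the model. Communication follows the couplings in both directions. For scalar agents, one signal per link suffices under node-level observability together with acyclic coupling. We prove that if either assumption is dropped, the worst-case cost over finite classes of detectable systems with $m$ agents is $\Theta(m)$ signals per link, among observers of subexponential order. The lower bound requires only convergence and allows arbitrary gains, and it is proved on networks where a centralized designer needs a single signal. We then consider normalized networks of arbitrary size for which some centralized observer has gain and overshoot at most $K$ and time constant $\tau$. For $K\ge\tau^8$ and designs that do not use agent labels, the cost is $\Theta(\tau\log K)$, with no restriction on the order. One explicit observer attains both upper bounds on arbitrary coupling graphs.

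## I. Introduction

Distributed state estimation for a multi-agent system (MAS) raises two questions of locality: which signals an agent receives during operation, and which parts of the model it needs in order to construct its observer. An observer that is local in both respects is called fully distributed. The second property is what allows agents to join or leave without a redesign of the network.

The distributed observers of [2]–[4] work under joint detectability, but the system matrix is common knowledge and each node maintains an estimate of the entire state. Partition-based estimators [5], [6] use local models and short messages, at the price of small-gain conditions. De Carli *et al.* [7] avoid such conditions for dynamically decoupled agents by inverting a sparse information matrix on a fast time scale. For the dual control problem, Shin *et al.* [8] truncate the centralized optimal gain on graphs of subexponential growth.

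Huang *et al.* [1] allow state and output couplings of any strength. Each agent estimates its own state by a locally designed Luenberger rule, and a consensus layer distributes these estimates. The first stage relies on two assumptions: node-level observability, and a common topological ordering of the dynamics and sensing graphs. This leaves open whether the assumptions can be removed, and at what cost.

Known limitations of local design concern other quantities. The works [9], [10] bound the performance lost through limited model information, and [12] derives performance limits of local feedback on lattices. Tanaka and Langbort [11] bound the model data that must be sent to a designer to construct an optimal controller. We are not aware of an earlier lower bound on the signals exchanged during operation that is caused by locality of the design and applies to convergence alone.

We call the number of scalar signals sent over a link in each direction the *width*. The contributions, all for linear time-invariant (LTI) observers, are as follows.

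i) We construct a fully distributed observer that needs neither assumption of [1]. For scalar agents, its width is $O(m)$ on any finite class of detectable systems with at most $m$ agents. It is $O(\tau\log 2K)$, independently of $m$, on normalized systems with detectability constants $(K,\tau)$ (Theorem 1).

ii) We prove that width $\Omega(m)$ is necessary in the worst case unless the observer order is exponential in $m$. This holds even if either assumption of [1] is retained, and even if each agent knows the graph, the labels and all parameters in its half of the network. A centralized design for the same networks has width one (Theorem 2).

iii) For label-free designs and $K\ge\tau^8$, we prove that width $\Omega(\tau\log K)$ is necessary, whatever the order and the gains (Theorem 3). In this range the optimal width is therefore proportional to the guaranteed settling time of a centralized observer.

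Section II formulates the problem. Section III presents and analyzes the observer, and Section IV proves the lower bounds. Section V gives two examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\mathrm i$ for the imaginary unit. The first lemma is the standard singular perturbation result [16], with constants that do not depend on the dimension.

**Lemma 1.** Consider
$$\dot\xi=X_{11}\xi+X_{12}\eta,\qquad \dot\eta=\mu(X_{21}\xi+X_{22}\eta),$$
and let $X_0=X_{11}-X_{12}X_{22}^{-1}X_{21}$. Suppose that $\|X_{ij}\|\le c$, $\|e^{X_{22}t}\|\le ce^{-t/c}$ and $\|e^{X_0t}\|\le ce^{-\lambda t}$ for $t\ge0$. For $0<\lambda'<\lambda$ there are $\mu^*$ and $c'$, depending only on $(c,\lambda,\lambda')$, such that for $\mu\ge\mu^*$ the transition matrix has norm at most $c'e^{-\lambda't}$.

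*Proof.* We have $\|X_{22}^{-1}\|\le c^2$. With $\tilde\eta=\eta+X_{22}^{-1}X_{21}\xi$,
$$\dot\xi=X_0\xi+X_{12}\tilde\eta,\qquad \dot{\tilde\eta}=\mu X_{22}\tilde\eta+X_{22}^{-1}X_{21}(X_0\xi+X_{12}\tilde\eta).$$
Let $a$ and $b$ be the suprema of $e^{\lambda't}|\xi|$ and $e^{\lambda't}|\tilde\eta|$ on $[0,t_1]$. For $\mu\ge2c\lambda'$, variation of constants gives
$$a\le c_1(|\xi(0)|+b),\qquad b\le c|\tilde\eta(0)|+c_1(a+b)/\mu,$$
with $c_1$ depending only on $(c,\lambda,\lambda')$. For large $\mu$ these inequalities bound $a+b$ by a multiple of the initial norm, uniformly in $t_1$. ∎

We also use Forster's theorem [17], in the form proved in [18] and restated in [19, Sec. 2]. Take finitely many nonzero vectors in a space $V$ of dimension $r$. Suppose that each proper nonzero subspace $V'$ contains a fraction less than $\dim V'/r$ of them. Then $V$ has a Euclidean norm for which the normalized vectors have second moment matrix $I/r$.

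**Lemma 2.** Let $(v_b)_{b\in\mathcal B}$ be a finite family of nonzero vectors in $\mathbb R^R$. There is a nonzero subspace $V$ with a Euclidean norm $|\cdot|_V$ such that, for every linear functional $\ell$ on $V$ of norm one, at least $|\mathcal B|/(2R)$ indices satisfy
$$v_b\in V,\qquad |\ell(v_b)|\ge|v_b|_V/\sqrt{2R}.$$

*Proof.* Let $V$ have the least dimension $r$ among nonzero subspaces that contain a fraction at least $\dim V/R$ of the vectors. By minimality, Forster's theorem applies to the vectors in $V$. The numbers $\ell(v_b)^2/|v_b|_V^2$ lie in $[0,1]$ and have mean $1/r$. Hence a fraction at least $1/(2r)$ of them are at least $1/(2r)$. ∎

### B. System Model

As in [1], consider $m$ agents
$$\dot x_i=\sum_jA_{ij}x_j+B_{ii}u_i,\qquad y_i=\sum_jC_{ij}x_j,\tag{1}$$
or, in stacked form, $\dot x=Ax+Bu$, $y=Cx$ with $x\in\mathbb R^n$. An agent may have no output. Let $\bar n$ be the largest dimension of any $x_i$ or $y_i$. The MAS is *scalar* if $\bar n=1$ and $B=I$.

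For $i\ne j$, the dynamics graph has the edge $(j,i)$ if $A_{ij}\ne0$, and the sensing graph has it if $C_{ij}\ne0$. Two agents are neighbors, and can communicate in both directions, if either graph has an edge between them. The neighbor set of agent $i$ is $\mathcal N_i$.

The following are the assumptions of [1]. We impose them only where stated.

**Assumption 1 (Node-level observability).** Every pair $(A_{ii},C_{ii})$ is observable.

**Assumption 2 (Topological ordering consistency).** The dynamics and sensing graphs are acyclic and have a common topological ordering.

For $K\ge1$ and $\tau\ge2$, let $\mathcal D(K,\tau)$ be the class of MASs, of any size and topology, such that $\|A\|,\|C\|\le1$ and some unstructured gain $L$ satisfies
$$\|L\|\le K,\qquad \|e^{(A-LC)t}\|\le Ke^{-t/\tau}\quad(t\ge0).\tag{2}$$
After time and outputs are rescaled, every detectable MAS belongs to such a class.

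### C. Problem Formulation

In a distributed LTI observer of *width* $k$, agent $i$ has a finite-dimensional state $z_i$ and sends a message $\sigma_{ji}\in\mathbb R^k$ to each neighbor $j$:
$$\sigma_{ji}=M_{ji}\operatorname{col}(z_i,y_i,u_i),\qquad
\begin{bmatrix}\dot z_i\\ \hat x_i\end{bmatrix}=S_i\operatorname{col}(z_i,y_i,u_i)+\sum_{j\in\mathcal N_i}S_{ij}\sigma_{ij}.\tag{3}$$
Shorter messages are padded with zeros. The *order* is the dimension of the stacked state $z$, and $F$ denotes its system matrix. The observer is *convergent* if $F$ is Hurwitz and $\hat x-x\to0$ for all initial states and all bounded continuous inputs.

A *design* for a class of MASs assigns the matrices in (3) to each member. It is *fully distributed* if the matrices of agent $i$ depend only on the nonzero blocks in the $i$th block row and column of $A$, $B$ and $C$, and not on labels. The rule may be tailored to the class, just as the rule in [1] uses a bound on the number of agents. We seek the least width of a convergent fully distributed design.

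**Example 1.** Under Assumptions 1 and 2, choose $L_i$ with $A_{ii}-L_iC_{ii}$ Hurwitz and let
$$\dot{\hat x}_i=\sum_jA_{ij}\hat x_j+B_{ii}u_i+L_i\Big(y_i-\sum_jC_{ij}\hat x_j\Big).$$
This is the first stage of [1], fed directly by the neighbors' estimates. The error matrix is block triangular, so width $\bar n$ suffices.

**Remark 1.** Unlike [1], we ask each agent only for its own state. The lower bounds are therefore not caused by the number of quantities an agent must estimate.

## III. Distributed State Estimation Scheme

### A. Distributed Observer

Fix an integer $\nu\ge0$, symmetric scalar weights $G_{lh}$ and $H_{lh}$ for $0\le l,h\le\nu$, and gains $\mu_1,\mu_2>0$. The observer is
$$\begin{aligned}
\dot{\hat x}&=A\hat x+Bu+f_0,\\
\dot f_0&=\mu_1(C^\top r-q_0),\\
\dot r&=\mu_2(y-C\hat x-r),\\
\dot f_l&=\mu_2(Af_{l-1}-f_l),&&1\le l\le\nu,\\
\dot o_l&=\mu_2(Cf_l-o_l),&&0\le l\le\nu,\\
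\dot q_l&=\mu_2\Big(A^\top q_{l+1}+\sum_{h=0}^{\nu}(G_{lh}f_h+H_{lh}C^\top o_h)-q_l\Big),&&0\le l\le\nu,
\end{aligned}\tag{4}$$
with $q_{\nu+1}=0$. Agent $i$ stores the $i$th block of each variable and sends these blocks to its neighbors. No term contains a product of two model matrices, so the agent needs only its own block row and column. The width and the order per agent are at most $(3\nu+5)\bar n$.

When the last four lines of (4) are at equilibrium, $q_0=Wf_0$, where
$$W=\sum_{l,h=0}^{\nu}(A^\top)^l\,(G_{lh}I+H_{lh}C^\top C)\,A^h.\tag{5}$$
Thus (4) emulates the generally dense gain $W^{-1}C^\top$ without any agent computing it. Fast distributed inversion is also used in [7], where the matrix to be inverted is itself sparse.

### B. Stabilizability Analysis

We give two choices of weights. Put $\pi_l(t)=(-t)^l/l!$. The first choice uses the Lyapunov matrix of the high-gain observer [15].

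**Lemma 3.** Let $(A,C)$ be detectable, and let the kernel of $\operatorname{col}(C,CA,\dots,CA^\nu)$ be the unobservable subspace, as it is when $\nu\ge n-1$. Set
$$H_{lh}=\int_0^\infty e^{-\theta t}\pi_l\pi_h\,dt,\qquad G_{00}=\epsilon,$$
and let all other $G_{lh}$ vanish. For every sufficiently large $\theta$, and then every sufficiently small $\epsilon>0$, we have $W\succ0$ and $A-W^{-1}C^\top C$ is Hurwitz.

*Proof.* Write $W=W_1+\epsilon I$ and $\eta(t)=\sum_{l\le\nu}\pi_l(t)CA^lx$. Then $x^\top W_1x=\int_0^\infty e^{-\theta t}|\eta|^2dt$, so $\ker W_1$ is the unobservable subspace. Replacing $x$ by $Ax$ turns $\eta$ into $-\dot\eta+\pi_\nu CA^{\nu+1}x$. Integration by parts gives
$$2x^\top W_1Ax=|Cx|^2-\theta x^\top W_1x+2\int_0^\infty e^{-\theta t}\pi_\nu\,\eta^\top CA^{\nu+1}x\,dt.\tag{6}$$
For $\theta\ge1$, rescaling $t$ and using the kernel hypothesis yields
$$x^\top W_1x\ge c_1\theta^{-2\nu-1}\sum_{l\le\nu}|CA^lx|^2\ge c_2\theta^{-2\nu-1}|CA^{\nu+1}x|^2.$$
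Also $\int_0^\infty e^{-\theta t}\pi_\nu^2dt=c_3\theta^{-2\nu-1}$. By the Cauchy–Schwarz inequality, the last term of (6) is at most $c_4x^\top W_1x$. The positive constants $c_1,\dots,c_4$ do not depend on $\theta$. For $\theta\ge c_4+1$,
$$A^\top W_1+W_1A\preceq C^\top C-W_1.$$

In an orthonormal basis adapted to the unobservable subspace,
$$A=\begin{bmatrix}A_o&0\\ *&A_u\end{bmatrix},\qquad C=[C_o\ \ 0],\qquad W_1=\operatorname{diag}(W_o,0),$$
with $W_o\succ0$ and $A_u$ Hurwitz. The inequality above shows that $A_o-W_o^{-1}C_o^\top C_o$ is Hurwitz. The matrix $A-W^{-1}C^\top C$ is block triangular with diagonal blocks $A_o-(W_o+\epsilon I)^{-1}C_o^\top C_o$ and $A_u$. Both are Hurwitz for small $\epsilon$. ∎

The second choice is a polynomial approximation of a Gramian of the type introduced by Ma, Wang and Yu [13], which rests on a weak observability inequality [14].

**Lemma 4.** Let $T=2\tau\ln(2K)$, $\kappa=4K^4\tau$, $\nu=\lceil8T\rceil$ and
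$$G_{lh}=\frac1{\kappa T}\int_0^Te^{-t/\tau}\pi_l\pi_h\,dt,\qquad H_{lh}=\int_0^T\Big(1-\frac tT\Big)e^{-t/\tau}\pi_l\pi_h\,dt.$$
For every MAS in $\mathcal D(K,\tau)$,
$$W\succeq\frac{I}{8\kappa T},\qquad A^\top W+WA\preceq C^\top C-\frac W\tau.\tag{7}$$

*Proof.* Put $\tilde A=A+I/(2\tau)$, so that $\|\tilde A\|\le5/4$, and let $\xi(t)=e^{-\tilde At}x$. Differentiating $e^{(\tilde A-LC)t}\xi(t)$ gives
$$x=e^{(\tilde A-LC)T}\xi(T)+\int_0^Te^{(\tilde A-LC)t}LC\xi(t)\,dt.$$
By (2), $|x|\le\frac12|\xi(T)|+K^2\sqrt\tau\,(\int_0^T|C\xi|^2dt)^{1/2}$. Therefore
$$2|x|^2\le|\xi(T)|^2+\kappa\int_0^T|C\xi|^2dt.\tag{8}$$

Define the symmetric matrix $W_*$ by
$$x^\top W_*x=\int_0^T\big(|\xi|^2+\kappa(T-t)|C\xi|^2\big)dt.$$
Since $\int_0^1e^{-5t/2}dt>1/4$, we have $W_*\succeq I/4$. Integration by parts and (8) give
$$2x^\top W_*\tilde Ax=|x|^2-|\xi(T)|^2+\kappa T|Cx|^2-\kappa\int_0^T|C\xi|^2dt\le-|x|^2+\kappa T|Cx|^2.$$

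The matrix $W'=\kappa TW$ is obtained from $W_*$ by replacing $e^{-At}$ with its Taylor polynomial of degree $\nu$. On $[0,T]$ both have norm at most $e^T$, and they differ by at most $e^T(eT/(\nu+1))^{\nu+1}\le e^{T-\nu}$. Using $T\ge4\ln2$ and $\kappa\le Te^T/4$,
$$\|W'-W_*\|\le2T(1+\kappa T)e^{2T-\nu}\le e^{4T-\nu}<\tfrac18.$$
Hence $W'\succeq I/8$ and $\tilde A^\top W'+W'\tilde A\preceq\kappa TC^\top C$, which is (7). ∎

### C. Fully Distributed Design

**Theorem 1.**

(a) For every finite class of detectable MASs with state dimension at most $n$, there is a convergent fully distributed design of width at most $(3n+2)\bar n$.

(b) There is a convergent fully distributed design for $\mathcal D(K,\tau)$ of width at most $(48\tau\ln(2K)+8)\bar n$. Its weights and gains depend only on $(K,\tau)$. The transition matrix of its error system has norm at most $c(K,\tau)e^{-t/(4\tau)}$.

In both cases the order per agent satisfies the same bound as the width.

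*Proof.* With $e=\hat x-x$ in place of $\hat x$, (4) becomes an autonomous system with matrix $F$. It therefore suffices to show that $F$ is Hurwitz.

For (a), take $\nu=n-1$ and choose $\theta$ and $\epsilon$ in Lemma 3 to serve all members of the class. For (b), use Lemma 4. By (7), $A-W^{-1}C^\top C$ then has decay rate $1/(2\tau)$. Its overshoot and the norms of $W$ and $W^{-1}$ are bounded in terms of $(K,\tau)$.

First apply Lemma 1 to
$$\dot e=Ae+f_0,\qquad \dot f_0=-\mu_1(C^\top Ce+Wf_0).\tag{9}$$
The reduced matrix is $A-W^{-1}C^\top C$, so (9) is exponentially stable for large $\mu_1$. In case (b) we take the rate $3/(8\tau)$.

Fix such a $\mu_1$ and apply Lemma 1 to the whole error system, with slow variables $(e,f_0)$. The reduced system is (9). Order the fast variables as $r,f_1,\dots,f_\nu,o_0,\dots,o_\nu,q_\nu,\dots,q_0$. Their matrix is $-I$ plus a strictly block triangular matrix with $3\nu+3$ block rows. It therefore satisfies the hypothesis of Lemma 1, with a constant controlled by the weights, $\|A\|$ and $\|C\|$. Thus $F$ is Hurwitz for large $\mu_2$, with rate $1/(4\tau)$ in case (b).

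The gains can be chosen in common by finiteness in case (a), and by the uniformity in Lemma 1 in case (b). ∎

**Remark 2.** Part (a) covers all detectable networks of at most $\bar m$ agents built from a finite library of blocks. When an agent joins or leaves and the network stays in the class, only its neighbors change their equations. The gains $\mu_1,\mu_2$ and the constant $c(K,\tau)$ may be very large, and we make no optimality claim about them.

## IV. Lower Bounds on the Width

### A. A Necessary Identity

**Lemma 5.** Let $B=I$, and let $\Phi(s)$ be the transfer matrix from $(y,u)$ to $\hat x$ of a convergent observer. Then
$$\Phi(s)\begin{bmatrix}C\\ sI-A\end{bmatrix}=I.\tag{10}$$

*Proof.* For real $\omega$ and any vector $\xi$, the trajectory $x=\xi e^{\mathrm i\omega t}$ is generated by the bounded input $u=(\mathrm i\omega I-A)x$. Since $F$ is Hurwitz, convergence for its real and imaginary parts gives (10) at $s=\mathrm i\omega$. Both sides are rational in $s$. ∎

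Both lower bounds extend (10) to undetectable models for which the observer was never required to work. This forces zeros of its characteristic polynomial, and for small width these zeros are incompatible with stability on the given class.

### B. Dependence on the Number of Agents

Fix $N\ge1$ and pairwise disjoint sets $\Sigma_1,\dots,\Sigma_N\subset[1,2]$ of $U$ elements each. Put $\mathcal A=\Sigma_1\times\dots\times\Sigma_N$. For $a,b\in\mathcal A$, consider two chains joined by one relative measurement:
$$\dot x_l=a_lx_l+x_{l+1}+u_l,\qquad \dot x'_l=b_lx'_l+x'_{l+1}+u'_l,\qquad y_1=x_1-x'_1,\tag{11}$$
where $1\le l\le N$ and $x_{N+1}=x'_{N+1}=0$. This scalar MAS has $m=2N$ agents on a path and satisfies Assumption 2.

Let $g_a(s)=\prod_l(s-a_l)$, and let $\xi_a(s)$ be the vector with $l$th entry $\prod_{h<l}(s-a_h)$. The matrix $A_a$ of the first chain satisfies
$$(sI-A_a)\xi_a(s)=\operatorname{col}(0,\dots,0,g_a(s)).\tag{12}$$
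Its eigenvectors are the $\xi_a(a_l)$, which have first entry one. Hence (11) is observable exactly when $a_l\ne b_l$ for all $l$. We then write $a\perp b$, and we let $\mathcal C_N$ be the class of these observable systems.

A design is *split* if the matrices of the agents in the first chain depend only on $a$, and those in the second chain depend only on $b$. The dependence may be arbitrary and may involve the labels. Every fully distributed design is split.

**Theorem 2.** For every $N$ there is a $U$ such that the following hold.

(a) Each member of $\mathcal C_N$ has a convergent observer of width one and order $2m$.

(b) If a split design of width $k$ and order at most $D$ is convergent on $\mathcal C_N$, then
$$k\ge\frac N4-\frac14\log_2\big(12(D+N+1)\big).\tag{13}$$

To prepare for (b), add decoupled stable states so that each half of the observer has order exactly $D$. Connect the halves for *every* pair $(a,b)\in\mathcal A^2$, observable or not. Let $d_{ab}(s)=\det(sI-F)$. Write the transfer functions from $u_N$ and $u'_N$ to $\hat x_1$ as $P_{ab}/d_{ab}$ and $Q_{ab}/d_{ab}$.

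**Lemma 6.** Each of $d_{ab}$, $P_{ab}$ and $Q_{ab}$ is a sum of $4^k$ products of a polynomial depending only on $a$ and a polynomial depending only on $b$. All factors have degree at most $D$.

*Proof.* Write the observer equations in the Laplace domain. Take as unknowns the $2D$ states, the $2k$ signals on the link between the chains, and $\hat x_1$. Eliminating the last two groups shows that the determinant is $d_{ab}$. By Cramer's rule, $P_{ab}$ and $Q_{ab}$ result from replacing the column of $\hat x_1$ by an input column.

In all three matrices, one group of rows depends only on $a$ and the other only on $b$. Every column except the $2k$ link columns is supported on a single group. In the Laplace expansion along the first group, a nonzero term is thus determined by a subset of the link columns. There are $4^k$ subsets. The variable $s$ occurs, linearly, in only $D$ rows of each group. ∎

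*Proof of Theorem 2.* **(a)** Choose $L$ with $A-LC$ Hurwitz. Let agent $i$ add $L_ir_i$ to a copy of its dynamics. Agent 1 runs $\dot r_1=\mu(y_1-\hat x_1+\hat x'_1-r_1)$. Every other agent runs $\dot r_i=\mu(r_j-r_i)$, where $j$ is its neighbor toward agent 1. Each link carries one estimate inward and one variable $r_j$ outward. Lemma 1 gives convergence for large $\mu$.

**(b)** Put $R=3\cdot4^k(D+N+1)$ and suppose that (13) fails, that is,
$$4R\cdot4^k<2^N.\tag{14}$$
Then $R,D<2^N$. We can therefore fix $\delta>0$, depending only on $N$, with
$$2^N4^{D+1}\delta<(2R)^{-1/2}.\tag{15}$$
There is also $Z$, depending only on $N$, such that the unit sphere of any Euclidean space of dimension at most $R$ can be partitioned into at most $Z$ cells of diameter at most $\delta$. Take $U\ge2^{N+2}N(Z+2)$. We will repeatedly use that, for fixed $a$, at most a fraction $N/U$ of all $b$ fail $a\perp b$.

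*Step 1: Forced zeros.* Multiply (10) by $\operatorname{col}(\xi_a,\xi_b)$, which $C$ annihilates, and read the first entry. By (12),
$$d_{ab}=P_{ab}g_a+Q_{ab}g_b\qquad\text{whenever }a\perp b.\tag{16}$$
Let $v_b\in\mathbb R^R$ list the coefficients of the $b$-dependent factors in Lemma 6, those of $Q_{ab}$ being first multiplied by $g_b$. There are linear maps $\Lambda_a$ and $\Delta_a$ such that, for all pairs,
$$d_{ab}=\Lambda_av_b,\qquad d_{ab}-P_{ab}g_a-Q_{ab}g_b=\Delta_av_b.$$
The values of $\Lambda_a$ are polynomials of degree at most $2D$. Since $d_{ab}$ is monic, $\Lambda_av_b\ne0$.

Start with $\mathcal B_0=\mathcal A$. If, for some $a$, restricting $\mathcal B_0$ to the indices $b\perp a$ reduces the span of its vectors $v_b$, make that restriction and repeat. This happens at most $R$ times, so finally $|\mathcal B_0|\ge(1-RN/U)|\mathcal A|$.

By (16), every $\Delta_a$ now vanishes on the span of $\{v_b:b\in\mathcal B_0\}$. Consequently
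$$d_{ab}(a_l)=0\qquad\text{if }b\in\mathcal B_0\text{ and }a_l=b_l.\tag{17}$$

*Step 2: Normalization.* Apply Lemma 2 to $(v_b)_{b\in\mathcal B_0}$, and let $\mathcal B_1$ consist of those $b\in\mathcal B_0$ with $v_b\in V$. Each polynomial coefficient of $\Lambda_a$ is a linear functional on $V$. Let $\lambda_a>0$ be the largest of their norms, and put
$$\hat d_{ab}=\frac{d_{ab}}{\lambda_a|v_b|_V},\qquad b\in\mathcal B_1.$$
For each $a$, Lemma 2 gives at least $|\mathcal B_0|/(2R)$ indices $b\in\mathcal B_1$ for which some coefficient of $\hat d_{ab}$ has modulus at least $(2R)^{-1/2}$. If also $a\perp b$, then $d_{ab}$ is Hurwitz and all its coefficients are positive. For such indices,
$$\hat d_{ab}(1)\ge(2R)^{-1/2}.\tag{18}$$

*Step 3: From zeros to small values at $s=1$.* Assign each $b\in\mathcal B_1$ to the cell containing $v_b/|v_b|_V$. Discard the cells that receive at most $N|\mathcal A|/U$ indices, and call the remaining index set $\mathcal B_2$. At most $ZN|\mathcal A|/U$ indices are lost.

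Let $b\in\mathcal B_2$ and suppose that $a_l=b_l$. The cell of $b$ contains an index $b'\perp a$. Corresponding coefficients of $\hat d_{ab}$ and $\hat d_{ab'}$ differ by at most $\delta$. Since $\hat d_{ab'}$ has positive coefficients and $1\le a_l\le2$, (17) gives
$$0<\hat d_{ab'}(1)\le\hat d_{ab'}(a_l)=\hat d_{ab'}(a_l)-\hat d_{ab}(a_l)\le2\cdot4^D\delta.$$
Comparing the two polynomials at $s=1$, we obtain
$$|\hat d_{ab}(1)|\le4^{D+1}\delta\qquad\text{if }b\in\mathcal B_2\text{ and }a\not\perp b.\tag{19}$$

*Step 4: A large nonsingular submatrix.* We finish with the rank method of communication complexity [20]. Call $(a,b)$ *good* if $a\perp b$, $b\in\mathcal B_2$ and (18) holds. The fraction of good pairs is at least
$$\frac{1-RN/U}{2R}-\frac{(Z+1)N}{U}\ge\frac1{4R}.$$
Independently for each $l$, choose a uniformly random ordered pair $(t_l^0,t_l^1)$ of distinct elements of $\Sigma_l$. For $e\in\{0,1\}^N$, put $a^e=(t_l^{e_l})_l$ and $b^e=(t_l^{1-e_l})_l$. Each $(a^e,b^e)$ is uniform over the pairs with $a\perp b$. Hence some outcome gives a set $E$ of at least $2^N/(4R)$ indices for which $(a^e,b^e)$ is good.

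If $e\ne e'$, then $a^e$ and $b^{e'}$ agree in some coordinate. By (15), (18) and (19), the matrix $[\hat d_{a^eb^{e'}}(1)]_{e,e'\in E}$ is strictly diagonally dominant, so its rank is $|E|$. By Lemma 6 its rank is at most $4^k$, because the normalization only scales rows and columns. This contradicts (14). ∎

**Corollary 1.** Among observers of order $2^{o(m)}$, the least width of a convergent fully distributed design is $\Theta(m)$, in the worst case over finite classes of detectable scalar MASs with at most $m$ agents. This remains true under Assumption 1 alone and under Assumption 2 alone.

*Proof.* Theorem 1(a) gives width $3m+2$ and order $O(m^2)$. Theorem 2 gives the lower bound under Assumption 2.

For Assumption 1, add a duplicate of each chain in (11). Let every duplicate agent measure its difference from its original. Let every original without a sensor measure its difference from its duplicate. The resulting scalar MAS has $4N$ agents, satisfies Assumption 1, and is observable exactly when $a\perp b$.

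One link still separates the agents depending on $a$ from those depending on $b$. Apply $u_N$ and $u'_N$ to the duplicates as well, and repeat $\xi_a$ and $\xi_b$ on them. Then all outputs vanish and (16) holds, so the proof of (13) is unchanged. ∎

**Remark 3.** Suppose the two halves may first exchange a prescribed number of bits by a deterministic protocol. Then (13) still holds, for a larger $U$ depending on that number. Color $a$ by the transcript on $(a,a)$. The product Ramsey theorem gives a large monochromatic product set. All pairs from this set share one transcript [20], so the design is split on it.

### C. Dependence on the Detectability Constants

The number $U$ in Theorem 2 is very large, so some members of $\mathcal C_N$ are extremely close to being unobservable. We now prove a bound with controlled detectability constants and no restriction on the order.

Fix $N\ge1$ and put
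$$\alpha=\frac1\tau,\qquad \varepsilon=\frac{\alpha}{50N^2},\qquad \beta=\alpha+\varepsilon,\qquad \omega_j=\frac{2j-N-1}{4N}\quad(1\le j\le N).$$
The Jacobi matrix of the uniform measure on $\{\omega_j\}$ has zero diagonal, because the measure is symmetric. Conjugating it by $\operatorname{diag}(\mathrm i^l)$ and multiplying by $\mathrm i$ gives a real skew-symmetric tridiagonal matrix $J$. The eigenvalues of $J$ are $\mathrm i\omega_j$, and its unit eigenvectors have first entries of modulus $N^{-1/2}$.

Consider a ring of $M\ge3$ identical cells. Cell $c\in\mathbb Z_M$ has a hub agent $h_c$, which owns the sensor, and a chain of $N$ agents with state $\chi_c$:
$$\dot h_c=\alpha h_c+\tfrac14(h_{c+1}-h_{c-1})+u_c,\qquad \dot\chi_c=(\beta I+J)\chi_c+u'_c,\qquad y_c=\tfrac12(h_c-\chi_{c,1}).\tag{20}$$
The discrete Fourier transform decomposes $A$ into the blocks
$$A(w)=\operatorname{diag}(\lambda(w),\beta I+J),\qquad \lambda(w)=\alpha+\tfrac14(w-w^{-1}),\qquad w^M=1.$$
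All blocks have the same output row $C_0$. Write $s_j=\beta+\mathrm i\omega_j$.

**Proposition 1.** For every $M$, the MAS (20) belongs to $\mathcal D(10^5N^6e^{26N/\tau},\tau)$.

*Proof.* The matrix $A$ is normal, its eigenvalues have real parts at least $\alpha$, and $\|A\|\le1$. Also $\|C\|^2=1/2$. Hence
$$X=\int_0^\infty e^{-A^\top t}C^\top Ce^{-At}dt$$
satisfies $A^\top X+XA=C^\top C$ and $\|X\|\le\tau/4$.

Fix a Fourier block and put $s_0=\lambda(w)$. In an orthonormal eigenbasis of $A(w)$, the block of $X$ has entries $\bar c_jc_l/(\bar s_j+s_l)$ for $0\le j,l\le N$, where $|c_j|^2\ge1/(4N)$. The $s_j$ are distinct, so the block is positive definite. By Cauchy's determinant formula, its inverse has diagonal entries
$$\frac{2\operatorname{Re}s_j}{|c_j|^2}\prod_{l\ne j}\left|\frac{s_j+\bar s_l}{s_j-s_l}\right|^2.\tag{21}$$

Each factor is at most $1+4\beta^2/|\operatorname{Im}(s_j-s_l)|^2$. A factor involving the index $0$ is also at most $(2\beta/\varepsilon)^2$. We use the latter bound once: for $l=0$ if $j\ge1$, and for the $\omega_l$ nearest to $\operatorname{Im}s_0$ if $j=0$. The $(p+1)$th nearest $\omega_l$ to any real number is at distance at least $p/(4N)$. The remaining factors therefore have product at most
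$$\prod_{p\ge1}\Big(1+\frac{(8\beta N)^2}{p^2}\Big)=\frac{\sinh(8\pi\beta N)}{8\pi\beta N}\le e^{26N/\tau},$$
where we used $\beta\le1.02\alpha$. Summing (21) over $j$ gives
$$\|X^{-1}\|\le8\beta N(N+1)(102N^2)^2e^{26N/\tau}\le2\cdot10^5\alpha N^6e^{26N/\tau}.$$

For $L=X^{-1}C^\top$ we have $A-LC=-X^{-1}A^\top X$. Thus $\|L\|\le\|X^{-1}\|$ and $\|e^{(A-LC)t}\|\le\|X\|\|X^{-1}\|e^{-t/\tau}$. Since $\alpha\le1/2$, (2) follows. ∎

The next lemma shows that stability keeps a spatial root near the unit circle from moving far as $s$ varies.

**Lemma 7.** Let the polynomial $d(s,w)$ have no zero with $\operatorname{Re}s>0$ and $|w|=1$. Then the number $r$ of zeros of $d(s,\cdot)$ in the open unit disc is the same for all $\operatorname{Re}s>0$.

Suppose also that $d(s_*,\rho\zeta)=0$, where $\operatorname{Re}s_*>0$, $|s_*|\le1$, $0<\rho<1$ and $|\zeta|=1$. Then $d(1,\cdot)$ has a zero in the disc within distance $4r(1-\rho)/\operatorname{Re}s_*$ of $\zeta$.

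*Proof.* The first claim follows from the argument principle. Denote the zeros in the disc by $w_l(s)$, with multiplicity, and put
$$\phi(s)=\sum_{l=1}^r\frac{1-|w_l(s)|^2}{|\zeta-w_l(s)|^2}=\operatorname{Re}\frac1{2\pi\mathrm i}\oint\frac{\zeta+w}{\zeta-w}\,\frac{\partial_wd}{d}\,dw.$$
Locally in $s$, the contour is a fixed circle slightly inside the unit circle. So $\phi$ is positive and harmonic in the right half-plane, and $\phi(s_*)\ge1/(1-\rho)$. Harnack's inequality gives
$$\frac{\phi(s_*)}{\phi(1)}\le\frac{|s_*+1|+|s_*-1|}{|s_*+1|-|s_*-1|}\le\frac{1+|s_*|^2}{\operatorname{Re}s_*}\le\frac2{\operatorname{Re}s_*}.$$
Some term of $\phi(1)$ is therefore at least $\operatorname{Re}s_*/(2r(1-\rho))$. That term is at most $2/|\zeta-w_l(1)|$. ∎

**Theorem 3.** Consider a design in which the matrices of each agent depend only on the unlabeled model within some fixed number of hops. If it has width $k$ and is convergent for every scalar MAS in $\mathcal D(K,\tau)$, then
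$$k\ge\frac12\left\lfloor\min\Big\{\frac{K^{1/7}}7,\ \frac{\tau\ln K}{182}\Big\}\right\rfloor.\tag{22}$$

*Proof.* Let $N$ be the integer part in (22), and assume $N\ge1$. Then $10^5N^6\le K^{6/7}$ and $e^{26N/\tau}\le K^{1/7}$. By Proposition 1, all the rings (20) lie in $\mathcal D(K,\tau)$.

*Step 1: The characteristic polynomial.* For all large $M$, the design installs the same observer in every cell, independently of $M$. Adjacent cells share one link. The Fourier blocks of $F$ are therefore
$$F(w)=F_0+wF_++w^{-1}F_-,\qquad \operatorname{rank}F_\pm\le k.$$
By multilinearity of the determinant, $d(s,w)=w^k\det(sI-F(w))$ is a polynomial of degree at most $2k$ in $w$.

The matrix $F(w)$ is Hurwitz at every root of unity. By continuity of eigenvalues, $d$ has no zero with $\operatorname{Re}s>0$ and $|w|=1$. Lemma 7 applies, with $r\le2k$.

*Step 2: Forced zeros.* At every root of unity, Lemma 5 gives
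$$\Psi(s,w)\begin{bmatrix}C_0\\ sI-A(w)\end{bmatrix}=d(s,w)I,\tag{23}$$
where $\Psi$ is $d$ times the Fourier block of $\Phi$. The entries of $\Psi$ are polynomials in $s$, $w$ and $w^{-1}$. Hence (23) holds for all $s$ and all $w\ne0$.

The equation $\lambda(w)=s_j$ has two roots with product $-1$. Neither is on the unit circle, because $\varepsilon>0$. Write the root inside the circle as $\rho_j\zeta_j$ with $|\zeta_j|=1$ and $0<\rho_j<1$. At this root, $s_j$ has a two-dimensional eigenspace in $A(w)$, which contains a nonzero vector annihilated by the row $C_0$. By (23),
$$d(s_j,\rho_j\zeta_j)=0,\qquad 1\le j\le N.$$

*Step 3: Counting.* The real and imaginary parts of $\lambda(\rho_j\zeta_j)=s_j$ read
$$(\rho_j-\rho_j^{-1})\operatorname{Re}\zeta_j=4\varepsilon,\qquad(\rho_j+\rho_j^{-1})\operatorname{Im}\zeta_j=4\omega_j.$$
The second equation gives $|\operatorname{Im}\zeta_j|\le1/2$. The first then gives $2(1-\rho_j)\le\rho_j^{-1}-\rho_j\le5\varepsilon$. Returning to the second,
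$$|\operatorname{Im}\zeta_j-2\omega_j|=2|\omega_j|\frac{(1-\rho_j)^2}{1+\rho_j^2}\le\varepsilon.$$
Thus $|\zeta_j-\zeta_l|\ge1/N-2\varepsilon>1/(2N)$ for $j\ne l$.

Suppose that $r<N$. By Lemma 7, $d(1,\cdot)$ has a zero in the disc within distance $10r\varepsilon/\alpha<1/(5N)$ of each $\zeta_j$. These $N$ zeros are distinct, a contradiction. Hence $N\le r\le2k$. ∎

**Corollary 2.** If $K\ge\tau^8$, the least width $k^*$ of a convergent fully distributed design for the scalar MASs in $\mathcal D(K,\tau)$ satisfies
$$\frac12\left\lfloor\frac{\tau\ln K}{392}\right\rfloor\le k^*\le48\tau\ln(2K)+8.$$

*Proof.* We have $K^{1/7}\ge\tau K^{1/56}\ge\tau\ln K/56$. Apply Theorems 1(b) and 3. ∎

## V. Examples

### A. Polynomially Conditioned Networks

Take $\tau=N\ge2$ in (20). By Proposition 1, every ring has a centralized observer with time constant $N$ and with gain and overshoot $O(N^6)$. Each agent is scalar and has at most three neighbors. Nevertheless, the proof of Theorem 3 shows that a fully distributed design serving all ring lengths needs at least $N/2$ signals between adjacent hubs. Large width can thus be necessary without exponentially poor detectability.

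### B. Application to Cooperative Localization

The lower bounds are worst-case statements, and special dynamics can cost much less. Consider double-integrator agents that measure relative positions. Suppose that each connected component of the undirected sensing graph contains an agent that measures its absolute position.

This MAS is observable and $A^2=0$, so Lemma 3 applies with $\nu=1$. By the proof of Theorem 1(a), one design of width $8\bar n$ serves all such networks with at most $\bar m$ agents. It requires neither velocity measurements nor the acyclic reorientation used in [1].

## VI. Conclusions

We determined, up to constant factors, the worst-case width of fully distributed LTI observers for scalar coupled agents. It is $\Theta(m)$ over finite classes with $m$ agents, among observers of subexponential order. It is $\Theta(\tau\log K)$ over $\mathcal D(K,\tau)$ when $K\ge\tau^8$. The two assumptions of [1] together reduce the width to one, whereas neither alone improves the linear growth in $m$.

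The lower bounds do not cover time-varying, adaptive or nonlinear observers. It also remains open to determine the optimal width for $K<\tau^8$, and to decide whether the dependence on the order in (13) can be removed.
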